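# Exact convergence conditions and almost periodic limits for a general iterative algorithm with an infinite family of nonexpansive operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Zhang and He for an infinite family of nonexpansive operators with a common fixed point. The steps tend to zero and are not summable, but need not have bounded variation. For each individual family and each choice of parameters, we prove that the algorithm converges strongly to the solution of the variational inequality, for all admissible data, if and only if certain explicit weighted means of Picard orbits converge weakly to common fixed points. In finite dimensions, and for steps comparable to $n^{-s}$ with $0<s\le1$, this reduces to a scalar test at the frequencies of the common circular orbits of the family. When the relaxation terms are negligible, we also characterize the steps for which the iterates always approach an almost periodic common orbit, and we identify that orbit by a variational inequality. The results are applied to the split common fixed point problem.

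**Keywords:** infinite family of nonexpansive operators; strong convergence; nonlinear ergodic theorem; almost periodic orbit; split common fixed point problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of an operator $T$. In 1967, Halpern [1] proposed the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n \tag{1.1}$$

for a nonexpansive $T$ with a fixed point. In 1992, Wittmann [2] showed that it converges strongly to the fixed point nearest to $u$ when

$$\text{(C1) }\ \alpha_n\to0,\qquad \text{(C2) }\ \sum_n\alpha_n=\infty,\qquad \text{(C3) }\ \sum_n|\alpha_{n+1}-\alpha_n|<\infty .$$

Moudafi [3] replaced $u$ by a contraction $f$, and Yamada [4] introduced a descent step along a strongly monotone operator $F$. Following Marino and Xu [5], Tian [6] merged the two ideas in the scheme

$$x_{n+1}=\alpha_n\gamma fx_n+(I-\mu\alpha_nF)Tx_n. \tag{1.2}$$

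In 2013, Zhang and He [7] treated nonexpansive operators $T_1,T_2,\dots$ with $\Omega=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$ by the algorithm

$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ix_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n,\end{cases}\tag{1.3}$$

where $\beta_0=1$ and $\{\beta_n\}$ is strictly decreasing. Under (C1)-(C3) and restrictions on $\mu$ and $\gamma$, their Theorem 3.3 gives strong convergence to the point $\tilde x\in\Omega$ satisfying

$$\langle(\mu F-\gamma V)\tilde x,z-\tilde x\rangle\ge0,\quad\forall z\in\Omega. \tag{1.4}$$

Condition (C3) has been examined many times. For (1.1), Xu [8] replaced it by $\alpha_{n+1}/\alpha_n\to1$. Suzuki [9] and Chidume and Chidume [10] removed it for averaged operators. Sulaver [11] recently did so for countable families through averaged $W$-mappings. It cannot be removed in general, and Suzuki [12] narrowed the gap between the known necessary and sufficient conditions. Viscosity and descent schemes can be reduced to Halpern-type schemes [13, 14], so the same difficulty underlies all of them.

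A second line of work begins with Baillon [15], who proved that the means

$$\frac1n\sum_{h=0}^{n-1}T^hx$$

converge weakly to a fixed point. Brézis and Browder [16] extended this to strongly regular weights. For linear $T$, the iterates (1.1) with $x_1=u$ are themselves weighted means of this kind, and they can be analyzed by the spectral theorem [17, 18]. For nonlinear $T$, the two constructions give different sequences.

We show that they nevertheless succeed or fail together. Put $\beta_\infty=\lim_n\beta_n$ and

$$T=\frac1{1-\beta_\infty}\sum_{i=1}^\infty(\beta_{i-1}-\beta_i)T_i. \tag{1.5}$$

Define polynomials $p_n(\zeta)=\sum_hp_{n,h}\zeta^h$ by

$$p_1=1,\qquad p_{n+1}(\zeta)=\alpha_n+(1-\alpha_n)\bigl(\beta_n+(1-\beta_n)\zeta\bigr)p_n(\zeta). \tag{1.6}$$

Their coefficients are nonnegative and sum to one. Assuming (C1) and (C2), but not (C3), we prove the following.

1. For a *given* family and *given* parameters, (1.3) converges strongly to $\tilde x$ for all admissible $F,V,\mu,\gamma$ if and only if $\sum_hp_{n,h}T^hx$ converges weakly to a point of $\Omega$ for every $x$. There is also an equivalent spectral condition (Theorem 3.6). The theorem of Zhang and He follows (Corollary 3.8).

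2. If $H$ is finite-dimensional, or if $an^{-s}\le\alpha_n\le bn^{-s}$ with $a,b>0$ and $0<s\le1$, the only obstruction is a circular orbit shared by all the $T_i$ whose frequency resonates with the steps (Corollary 3.9).

3. Strong convergence can survive resonance, with an orbit in place of a point. Suppose that $\beta_n$ is negligible, for example summable. Then the iterates approach an almost periodic common orbit, for all families and admissible data, exactly when the steps have asymptotic Fourier coefficients with countable support. The orbit is the unique solution of a variational inequality extending (1.4) (Theorem 3.7).

The main tool is a representation of weak limits of averaged approximate orbits by orthogonal operators. We use several classical ideas: the averaging argument of [15, 16], spectral estimates as in [17, 18], the isometric behavior of nonexpansive dynamics on compact limit sets [19], and summation over windows as in stochastic approximation [20]. Section 4 contains the application to the split common fixed point problem.

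## 2 Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. The following assumptions hold in the whole paper.

- The steps $\alpha_n\in[0,1]$ satisfy (C1) and (C2).
- We have $1=\beta_0>\beta_1\ge\beta_2\ge\cdots\ge0$. We put $w_i=\beta_{i-1}-\beta_i$ and discard every $T_i$ with $w_i=0$.
- The remaining $T_i:H\to H$ are nonexpansive, and their common fixed point set $\Omega$ is nonempty.

This includes the setting of [7], and also a single operator with $\beta_n=0$ for $n\ge1$.

The data $(F,V,\mu,\gamma,x_1)$ are *admissible* if $F:H\to H$ is Lipschitzian and $\eta$-strongly monotone, $V:H\to H$ is $L$-Lipschitzian with $L\ge0$, $x_1\in H$, $\mu,\gamma>0$ and $\gamma L<\mu\eta$. A Lipschitzian strongly monotone variational inequality on a nonempty closed convex set has exactly one solution. In particular, (1.4) determines $\tilde x$.

Put $\tau_n=\alpha_n+\beta_n$. For a finite set $J$ of indices, write $\alpha(J)=\sum_{k\in J}\alpha_k$, and similarly $\beta(J)$ and $\tau(J)$. A *sequence of windows* is a sequence of finite integer intervals $J_j$ with $\min J_j\to\infty$ and $\alpha(J_j)\le1$. The windows are *short* if also $\sup_j\beta(J_j)<\infty$.

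The unit circle is $\mathbb T$, with variable $\zeta$, and $\|\cdot\|_\sigma$ is the norm of $L^2(\mathbb T,\sigma)$.

A bounded sequence $q:\mathbb Z\to H$ is *almost periodic* if its translates form a relatively compact set in the uniform norm. We use the following standard facts [21].

- These sequences are exactly the uniform limits of finite sums of terms $\operatorname{Re}(\lambda^h)v+\operatorname{Im}(\lambda^h)v'$, with $\lambda\in\mathbb T$ and $v,v'\in H$.
- Their Cesàro means converge, uniformly over translates, and they are determined by their Fourier–Bohr coefficients.
- The class is stable under sums, products, inner products and Lipschitzian maps.
- A monotone real almost periodic sequence is constant.

Let $\mathcal K$ be the set of *almost periodic common orbits*, that is, of almost periodic $q$ with $T_iq(h)=q(h+1)$ for all $i$ and $h$. Its constant elements are the points of $\Omega$.

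**Lemma 2.1** (Demiclosedness principle [22]) *If $S:H\to H$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Sz_n\to0$, then $Sz=z$.*

The next lemma collects theorems of Herglotz, von Neumann, Wiener and Jacobs–de Leeuw–Glicksberg.

**Lemma 2.2** [23] *Let $U$ be an orthogonal operator on a real Hilbert space $X$, and let $e\in X$.*

(a) *There is a unique finite positive measure $\sigma$ on $\mathbb T$, the spectral measure of $e$, with $\langle U^he,e\rangle=\int\zeta^h\,d\sigma$ for $h\in\mathbb Z$. For finitely supported real coefficients,*
$$\Bigl\|\sum a_hU^he\Bigr\|=\Bigl\|\sum a_hU^{-h}e\Bigr\|=\Bigl\|\sum a_h\zeta^h\Bigr\|_\sigma.$$

(b) *The Cesàro means of $U^he$ converge to the projection of $e$ onto $\operatorname{Fix}(U)$, whose squared norm is $\sigma(\{1\})$.*

(c) *One can write $e=e_p+e_c$, where the spectral measures of $e_p$ and $e_c$ are the atomic part of $\sigma$ and its atomless part $\sigma_c$. The sequence $U^he_p$ is almost periodic, and $e_p$ lies in the weak closure of $\{U^he\}$. For every $g\in X$,*
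$$\frac1D\sum_{h=1}^D|\langle U^{\pm h}e_c,g\rangle|\to0.$$

We also need a window form of Xu's lemma [8].

**Lemma 2.3** *Let $\rho>0$, $a_n\ge0$ and $a_{n+1}\le(1-\rho\alpha_n)a_n+b_n$ for large $n$. If $\limsup_j\sum_{k\in J_j}b_k\le0$ for every sequence of windows, then $a_n\to0$.*

*Proof* Fix $\varepsilon>0$. Every sufficiently late interval $J=[s,n]$ with $\alpha(J)\le1$ has $\sum_{k\in J}b_k\le\varepsilon$. The numbers $\theta_k=\prod_{l=k+1}^n(1-\rho\alpha_l)$ lie in $[0,1]$ and are nondecreasing in $k$. Summation by parts therefore gives

$$a_{n+1}\le e^{-\rho\alpha(J)}a_s+\sum_{k\in J}\theta_kb_k\le e^{-\rho\alpha(J)}a_s+\varepsilon.$$

Cut a tail of $\mathbb N$ into consecutive intervals with $\frac12\le\alpha(J)\le1$. We obtain $\limsup_na_n\le\varepsilon+\varepsilon/(1-e^{-\rho/2})$. □

## 3 Main results

Write

$$\omega_i=\frac{w_i}{1-\beta_\infty},\qquad S_n=\beta_nI+\sum_{i\le n}w_iT_i,\qquad G_n=\alpha_n\gamma V+(I-\mu\alpha_nF)S_n.$$

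Thus $T=\sum_i\omega_iT_i$, $y_n=S_nx_n$ and $x_{n+1}=G_nx_n$. The identity $\operatorname{Fix}(T)=\Omega$ below is due to Bruck [24].

**Lemma 3.1** *The operators $T$ and $S_n$ are nonexpansive, $\operatorname{Fix}(T)=\Omega$, and $I-S_n\to(1-\beta_\infty)(I-T)$ uniformly on bounded sets. For $c\in\Omega$ and $x\in H$,*

$$\sum_i\omega_i\|T_ix-Tx\|^2\le\|x-c\|^2-\|Tx-c\|^2, \tag{3.1}$$

$$\beta_n\|x-S_nx\|^2+\sum_{i\le n}w_i\bigl(\|x-c\|^2-\|T_ix-c\|^2\bigr)\le\|x-c\|^2-\|S_nx-c\|^2. \tag{3.2}$$

*For admissible data, $\{x_n\}$ is bounded, $\|x_{n+1}-y_n\|=O(\alpha_n)$ and $\|x_{n+1}-Tx_n\|=O(\tau_n)$. With $\rho=(\mu\eta-\gamma L)/2$, every sequence $\{z_n\}$ satisfies, for large $n$,*

$$\|x_{n+1}-z_{n+1}\|^2\le(1-\rho\alpha_n)\|x_n-z_n\|^2+2\langle G_nz_n-z_{n+1},x_{n+1}-z_{n+1}\rangle. \tag{3.3}$$

*Proof* Since $\|x-T_ix\|\le2\|x-c\|$, the series for $T$ and the partial sums $I-S_n=\sum_{i\le n}w_i(I-T_i)$ converge uniformly on bounded sets. Convex combinations of nonexpansive operators are nonexpansive.

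For a convex combination $v=\sum t_iv_i$, we have

$$\sum t_i\|v_i-c\|^2=\|v-c\|^2+\sum t_i\|v_i-v\|^2.$$

This gives (3.1) and (3.2), and (3.1) gives $\operatorname{Fix}(T)=\Omega$.

If $\ell$ is a Lipschitz constant of $F$, then $G_n$ has Lipschitz constant at most

$$\alpha_n\gamma L+\sqrt{1-2\mu\eta\alpha_n+\mu^2\ell^2\alpha_n^2}\le1-\rho\alpha_n$$

for large $n$. Also $G_nc-c=\alpha_n(\gamma V-\mu F)c$. By induction, $\{x_n\}$ is bounded, and hence $\|x_{n+1}-y_n\|=O(\alpha_n)$.

The difference $S_n-T$ is a combination of the operators $I-T_i$ with nonnegative coefficients of sum $\beta_n$. Hence $\|y_n-Tx_n\|=O(\beta_n)$. Finally, (3.3) follows from $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$. □

**Definition 3.2** A bounded sequence $m:\mathbb Z\to H$ is a *weak orbit* if, for all $i$, $h\in\mathbb Z$, $c\in\Omega$ and $z\in H$,

$$2\langle m(h)-c,z-c\rangle\le2\langle m(h+1)-c,T_iz-c\rangle+\|z-c\|^2-\|T_iz-c\|^2. \tag{3.4}$$

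A *model* is a weak orbit together with a representation

$$m(h)=c+BU^he.$$

Here $c\in\Omega$, $U$ is an orthogonal operator on a real Hilbert space $X$ with $\operatorname{Fix}(U)=\{0\}$, $e\in X$, and $B:X\to H$ is bounded and linear with $\bigcap_{h\in\mathbb Z}\ker(BU^h)=\{0\}$.

We denote by $\Sigma$ the set of spectral measures of the vectors $e$ in all models. It depends only on the family $\{T_i\}$, and no member of $\Sigma$ has an atom at $1$.

By convexity, (3.4) also holds with $T$ in place of $T_i$.

**Lemma 3.3** *Weak orbits are preserved by translation of the index, convex combinations and uniformly bounded pointwise weak limits. Moreover:*

(a) *if $m$ is a weak orbit, then $m(h+1)-m(h)\perp\Omega-\Omega$;*

(b) *if $m$ is a weak orbit, $c\in\Omega$ and $d\ge0$, then*
$$\|T^dm(h)-m(h+d)\|^2\le\|m(h+d)-c\|^2-\|m(h)-c\|^2,$$
*so $\|m(h)-c\|$ is nondecreasing;*

(c) *the almost periodic weak orbits are exactly the elements of $\mathcal K$.*

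*Proof* The first assertion holds because (3.4) is affine and weakly continuous in $m(h)$ and $m(h+1)$. For (a), take $z=c'\in\Omega$ and then interchange $c$ and $c'$.

Next, (3.4) is equivalent to

$$\|T_iz-m(h+1)\|^2-\|m(h+1)-c\|^2\le\|z-m(h)\|^2-\|m(h)-c\|^2. \tag{3.5}$$

Iterating the version for $T$, starting from $z=m(h)$, proves (b).

If a weak orbit $m$ is almost periodic, the monotone sequence $\|m(h)-c\|$ is constant. Then (3.5) with $z=m(h)$ gives $m\in\mathcal K$. Conversely, for $m\in\mathcal K$ this sequence is nonincreasing and hence constant, so (3.5) follows from nonexpansiveness. □

**Lemma 3.4** *Let $m(h)=c+BU^he$ be a model.*

(a) *If $f\in\overline{\operatorname{co}}\{U^he:h\in\mathbb Z\}$, then $m_f(h)=c+BU^hf$ is a weak orbit. If also $\operatorname{dist}(m_f(h),\Omega)\to0$ as $h\to+\infty$, then $f=0$.*

(b) *The sequence $q(h)=c+BU^he_p$ belongs to $\mathcal K$, and $BU^he_c\perp q(h)-c$ for every $h$.*

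*Proof* (a) The sequence $m_f$ is a weak orbit by Lemma 3.3. Its Cesàro means tend to $c$, so Lemma 3.3(a) gives $m_f(h)-c\perp\Omega-c$. Thus $\operatorname{dist}(m_f(h),\Omega)=\|BU^hf\|$, which is nondecreasing in $h$. If it tends to zero, then $BU^hf=0$ for all $h$, and $f=0$.

(b) By Lemma 2.2(c), part (a) and Lemma 3.3(c), we have $q\in\mathcal K$. Take $z=q(h)$ in (3.4). Since $\|q(h)-c\|$ is constant, the sequence $\langle BU^he_c,q(h)-c\rangle$ is nondecreasing. The range of $q$ is relatively compact, so by Lemma 2.2(c) the Cesàro means of this sequence tend to zero in both directions. It therefore vanishes identically. □

The next lemma is the main step. When we apply it to a one-sided sequence, we extend the sequence constantly to the left.

**Lemma 3.5** *Let $\{\xi_k\}_{k\in\mathbb Z}$ be bounded in $H$, and put $\epsilon_k=\|\xi_{k+1}-T\xi_k\|$. Let $\pi_j$ be probability vectors carried by finite intervals $J_j$, with*

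$$\max_k\pi_j(k)\to0,\qquad\sup_j\sum_{k\in J_j}\epsilon_k<\infty.$$

*Let $\bar\xi$ be a weak cluster point of $\sum_k\pi_j(k)\xi_k$. Then:*

(a) *for $r\in\mathcal K$ and $c\in\Omega$, the variation of $k\mapsto\langle r(k)-c,\xi_k-c\rangle$ on $J_j$ is bounded in $j$;*

(b) *$\bar\xi=m(0)$ for some model $m$.*

*Let $\sigma$ be the spectral measure of this model, and put*

$$\Delta_j(\nu)=\max_{J}\Bigl\|\sum_{k\in J}\pi_j(k)\zeta^k\Bigr\|_\nu,$$

*where $J$ ranges over the subintervals of $J_j$. Then:*

(c) *if $\Delta_j(\sigma)\to0$, then $\bar\xi\in\Omega$;*

(d) *if $\Delta_j(\sigma_c)\to0$, then $\bar\xi=q(0)$ for some $q\in\mathcal K$.*

*Proof* We repeatedly use one observation. The variation of a real sequence on an interval is at most its oscillation plus twice the sum of its increases. The same is true with decreases in place of increases.

Step 1: We prove (a).

Translate so that $c=0$. Let $m$ be a weak orbit, and let $R$ bound both $m$ and $\{\xi_k\}$. By (3.4) for $T$,

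$$\langle m(h),\xi_l\rangle\le\langle m(h+1),\xi_{l+1}\rangle+\delta_l,\qquad\delta_l=\tfrac12\bigl(\|\xi_l\|^2-\|T\xi_l\|^2\bigr)+R\epsilon_l\ge0. \tag{3.6}$$

Since $\|T\xi_l\|^2\ge\|\xi_{l+1}\|^2-2R\epsilon_l$, the sums $\sum_{l\in J_j}\delta_l$ are bounded. Taking $m=r$ and $h=l$ proves (a).

Step 2: We construct a weak orbit through $\bar\xi$.

Write $\mathbb E_j$ for averaging over $k$ with weights $\pi_j(k)$, and fix $c_0\in\Omega$. After passing to a subsequence, the limits

$$m(h)=\text{weak-}\lim_j\mathbb E_j\xi_{k+h},\qquad\Gamma(h,l)=\lim_j\mathbb E_j\langle\xi_{k+h}-c_0,\xi_{k+l}-c_0\rangle$$

exist for all $h,l\in\mathbb Z$, and $m(0)=\bar\xi$.

Fix $h,l$ and $c\in\Omega$. When $k$ increases by one, $\|\xi_{k+h}-c\|$ increases by at most $\epsilon_{k+h}$, and $\|\xi_{k+h}-\xi_{k+l}\|$ increases by at most $\epsilon_{k+h}+\epsilon_{k+l}$. The square $\varphi_k$ of either sequence thus has uniformly bounded variation on $J_j$. Since $\max_k\pi_j(k)\to0$,

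$$\mathbb E_j|\varphi_{k+1}-\varphi_k|\to0,\qquad\mathbb E_j\epsilon_{k+h}\to0. \tag{3.7}$$

By polarization, $\Gamma(h+1,l+1)=\Gamma(h,l)$.

For each $i$, (3.1) and (3.7) give $\mathbb E_j\|T_i\xi_{k+h}-\xi_{k+h+1}\|\to0$. Therefore

$$\mathbb E_j\|T_iz-\xi_{k+h+1}\|^2\le\mathbb E_j\|z-\xi_{k+h}\|^2+o(1).$$

Expanding both sides about $c$ and using (3.7), we obtain (3.4).

Step 3: We prove (b).

The kernel $\Gamma$ is positive semidefinite. Let $X_0$ be a real Hilbert space generated by vectors $e_h$ with $\langle e_h,e_l\rangle=\Gamma(h,l)$. Then $Ue_h=e_{h+1}$ defines an orthogonal operator. Weak lower semicontinuity and Jensen's inequality give

$$\Bigl\|\sum_ha_h\bigl(m(h)-c_0\bigr)\Bigr\|^2\le\sum_{h,l}a_ha_l\Gamma(h,l).$$

Hence $Be_h=m(h)-c_0$ defines a linear operator of norm at most one.

Decompose $X_0$ orthogonally as $\operatorname{Fix}(U)\oplus X'\oplus X$, where

$$X'=\{f\perp\operatorname{Fix}(U):BU^hf=0\text{ for all }h\}.$$

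All three subspaces are invariant under $U^{\pm1}$. Let $g$ and $e$ be the components of $e_0$ in $\operatorname{Fix}(U)$ and $X$, and put $c=c_0+Bg$. Then $m(h)=c+BU^he$.

The constant sequence $c$ is the limit of the Cesàro means of the translates of $m$. By Lemma 3.3, $c\in\Omega$. Restricting $U$ and $B$ to $X$ gives a model.

Step 4: We prove (c) and (d).

Translate so that the point $c$ of this model is $0$. Write $m(h)=q(h)+BU^he'$, where $q=0$ and $e'=e$ in case (c), and $q(h)=BU^he_p$ and $e'=e_c$ in case (d). By Lemma 3.4(b), in both cases $q\in\mathcal K$ and $Be'\perp q(0)$.

Fix $\varepsilon>0$. Choose translates $r_1,\dots,r_s$ of $q$ such that every translate of $q$ is uniformly within $\varepsilon$ of one of them. Put

$$v_l=\delta_l+\sum_{t=1}^s\bigl|\langle r_t(l+1),\xi_{l+1}\rangle-\langle r_t(l),\xi_l\rangle\bigr|.$$

By Step 1, $\sum_{l\in J_j}v_l\le C_\varepsilon$ for all $j$. Choosing maximal intervals from left to right, we partition $J_j$ into at most $1+C_\varepsilon/\varepsilon$ intervals $[a,N]$ with $\sum_{a\le l<N}v_l\le\varepsilon$.

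Let $k\in[a,N]$. Iterating (3.6) gives

$$\langle m(0),\xi_k\rangle\le\langle m(N-k),\xi_N\rangle+\varepsilon.$$

Approximating $q(\cdot-k)$ by some $r_t$ gives

$$\bigl|\langle q(0),\xi_k\rangle-\langle q(N-k),\xi_N\rangle\bigr|\le(1+2R)\varepsilon.$$

Consequently,

$$\langle Be',\xi_k\rangle\le\langle BU^{N-k}e',\xi_N\rangle+(2+2R)\varepsilon.$$

Multiply by $\pi_j(k)$ and sum over $J_j$. If $\nu$ is the spectral measure of $e'$, Lemma 2.2(a) yields

$$\langle Be',\mathbb E_j\xi_k\rangle\le(1+C_\varepsilon/\varepsilon)R\|B\|\Delta_j(\nu)+(2+2R)\varepsilon.$$

Let $j\to\infty$ and then $\varepsilon\to0$. We obtain $\|Be'\|^2=\langle Be',m(0)\rangle\le0$, so $\bar\xi=q(0)$. □

We can now replace (C3) by a condition that is exact for each family.

**Theorem 3.6** *Fix $\{T_i\}$, $\{\alpha_n\}$ and $\{\beta_n\}$ as in Section 2, and define $T$ and $p_n$ by (1.5) and (1.6). The following are equivalent.*

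(a) *For all admissible data, the sequence (1.3) converges strongly to the solution $\tilde x$ of (1.4).*

(b) *For every $u\in H$, the sequence $x_1=u$, $x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n$ converges weakly to $P_\Omega u$.*

(c) *For every $x\in H$, the means $\sum_hp_{n,h}T^hx$ converge weakly to a point of $\Omega$.*

(d) *$\|p_n\|_\sigma\to0$ for every $\sigma\in\Sigma$.*

(e) *$\bigl\|\sum_{k\in J_j}\alpha_k\zeta^k\bigr\|_\sigma\to0$ for every $\sigma\in\Sigma$ and every sequence of short windows.*

The equivalence of (a) and (b) is in the spirit of [13, 14]. The new content is their equivalence with (c)-(e).

*Proof* Taking $F=I$, $V\equiv u$ and $\mu=\gamma=1$ shows that (a) implies (b).

We also note the following for any model. The vectors $f_n=p_n(U^{\pm1})e$, with either fixed sign, satisfy

$$\|f_{n+1}\|^2\le(1-\alpha_n)\|f_n\|^2+2\alpha_n\langle e,f_{n+1}\rangle.$$

By Lemma 2.3,

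$$f_n\rightharpoonup0\quad\Longrightarrow\quad\|p_n\|_\sigma=\|f_n\|\to0. \tag{3.8}$$

Step 1: (b) implies (d).

Fix a model $m$ and a point $u$, and translate so that $P_\Omega u=0$. For the sequence in (b), put

$$d_n=\|x_n\|^2-\|S_nx_n\|^2\ge0,\qquad D_1=0,\qquad D_{n+1}=(1-\alpha_n)(D_n+d_n).$$

Since $\|x_{n+1}\|^2\le(1-\alpha_n)\|S_nx_n\|^2+2\alpha_n\langle u,x_{n+1}\rangle$, we have

$$D_{n+1}+\|x_{n+1}\|^2\le(1-\alpha_n)\bigl(D_n+\|x_n\|^2\bigr)+2\alpha_n\langle u,x_{n+1}\rangle.$$

By (b) and Lemma 2.3, $D_n\to0$ and $x_n\to0$.

Summing (3.4) with weights $w_i$, $i\le n$, and using (3.2), we get

$$2\langle\beta_nm(h)+(1-\beta_n)m(h-1),x_n\rangle\le2\langle m(h),S_nx_n\rangle+d_n.$$

The sequences $m_n(h)=\sum_lp_{n,l}m(h-l)$ satisfy

$$m_{n+1}(h)=\alpha_nm(h)+(1-\alpha_n)\bigl(\beta_nm_n(h)+(1-\beta_n)m_n(h-1)\bigr).$$

Induction on $n$ now gives

$$2\langle m_n(h),u\rangle\le2\langle m(h),x_n\rangle+D_n\quad\text{for all }h.$$

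In the original coordinates, we have proved that

$$\limsup_n\langle m_n(h)-P_\Omega u,u-P_\Omega u\rangle\le0\quad\text{for all }u\in H,\ h\in\mathbb Z.$$

Let $f$ be a weak cluster point of $p_n(U^{-1})e$. Then $m_f(h)$ is a weak cluster point of $m_n(h)$. Choosing $u=m_f(h)$ shows that $m_f(h)\in\Omega$ for every $h$. Lemma 3.4(a) gives $f=0$, and (3.8) gives (d).

Step 2: (c) implies (d).

Fix a model, and let $f$ be a weak cluster point of $p_n(U)e$. By Lemma 3.3(b),

$$\Bigl\|\sum_lp_{n,l}\bigl(m(h+l)-T^lm(h)\bigr)\Bigr\|^2\le\sup_s\|m(s)-c\|^2-\|m(h)-c\|^2.$$

Apply (c) to $x=m(h)$. It follows that $\operatorname{dist}(m_f(h),\Omega)^2$ is at most the right side, which tends to zero as $h\to+\infty$. Again Lemma 3.4(a) and (3.8) give (d).

Step 3: (d) implies (c).

Let $M_n=\max_hp_{n,h}$. By (1.6),

$$p_{n+1,0}\le\alpha_n+\beta_1p_{n,0},\qquad M_{n+1}\le\max\{p_{n+1,0},(1-\alpha_n)M_n\}.$$

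The first inequality gives $p_{n,0}\to0$. The second, together with (C2), gives $M_n\to0$.

Apply Lemma 3.5(b) with $\xi_k=T^kx$ and $\pi_n(k)=p_{n,k}$ on $[0,n]$. Any weak cluster point of the means in (c) equals $m(0)$ for a model. Translate the point $c$ of this model to $0$. Iterating (3.4) for $T$ gives

$$2\langle m(0),\xi_k\rangle\le2\langle m(n-k),\xi_n\rangle+\|\xi_k\|^2-\|\xi_n\|^2,\qquad0\le k\le n.$$

Average with weights $p_{n,k}$. The first term on the right is then at most $2\|B\|\|p_n\|_\sigma\|x\|$, which tends to zero. The remaining terms tend to zero because $\|\xi_k\|$ converges and $M_n\to0$. Thus $m(0)=0\in\Omega$.

If $c'$ and $c''$ are two weak cluster points, both lie in $\Omega$. Hence $\|\xi_k-c'\|$ and $\|\xi_k-c''\|$ converge, and so does $\langle\xi_k,c'-c''\rangle$. Its limit equals both $\langle c',c'-c''\rangle$ and $\langle c'',c'-c''\rangle$. Therefore $c'=c''$.

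Step 4: (d) implies (e).

By (1.6),

$$p_{k+1}-\zeta p_k=\alpha_k+\bigl((1-\alpha_k)\beta_k(1-\zeta)-\alpha_k\zeta\bigr)p_k. \tag{3.9}$$

Multiply by $\zeta^{-k}$ and sum over an interval $J$. For every finite positive measure $\nu$ on $\mathbb T$, we obtain

$$\Bigl\|\sum_{k\in J}\alpha_k\zeta^k\Bigr\|_\nu\le\bigl(2+2\tau(J)\bigr)\sup_{n\ge\min J}\|p_n\|_\nu. \tag{3.10}$$

This proves (e).

Step 5: Assume (e), take admissible data, and put $a=(\gamma V-\mu F)\tilde x$. We show that every sequence of short windows satisfies

$$\limsup_j\sum_{k\in J_j}\alpha_k\langle a,x_{k+1}-\tilde x\rangle\le0. \tag{3.11}$$

Otherwise, along a subsequence the sums have a positive lower bound. Since $\{x_n\}$ is bounded, so does $\alpha(J_j)$. By Lemma 3.1, we may apply Lemma 3.5 to

$$\xi_k=x_{k+1},\qquad\pi_j(k)=\alpha_k/\alpha(J_j)\quad(k\in J_j).$$

Subintervals of short windows are short windows, so (e) gives $\Delta_j(\sigma)\to0$. Hence a weak cluster point $\bar\xi$ of the averages lies in $\Omega$. But $\langle a,\bar\xi-\tilde x\rangle>0$, contradicting (1.4).

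Step 6: We extend (3.11) to all windows and prove (a).

Fix $\varepsilon>0$, and put $\varrho_k=\|x_k-Tx_k\|$. By Lemma 2.1, boundedness and (1.4), there is $\delta>0$ such that

$$\varrho_k\le\delta\quad\Longrightarrow\quad\langle a,x_k-\tilde x\rangle\le\varepsilon.$$

Call $k\in J_j$ *bad* if $\varrho_{k+1}>\delta$, and put $Z_j=\{k\in J_j:\varrho_k\ge\delta/2\}$.

Summing (3.2) and using $\|x_{k+1}-y_k\|=O(\alpha_k)$ shows that $\sum_{k\in J_j}\beta_k\|x_k-y_k\|^2$ is bounded. For large $j$ and $k\in Z_j$, Lemma 3.1 gives $\|x_k-y_k\|\ge(1-\beta_\infty)\delta/4$. Hence $\sup_j\tau(Z_j)<\infty$.

We claim that, for large $j$, the bad indices are covered by a bounded number of disjoint subintervals $J\subset J_j$ with uniformly bounded $\tau(J)$.

If $\beta_\infty>0$, then $Z_j$ has bounded cardinality. There are at most $|Z_j|+1$ bad indices, so singletons suffice.

Suppose that $\beta_\infty=0$. Then $\tau_k\to0$, and for some $C>0$,

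$$\varrho_{k+1}\le\varrho_k+2\|x_{k+1}-Tx_k\|\le\varrho_k+C\tau_k.$$

For large $j$, every bad index therefore lies in $Z_j$. Let $J$ be a maximal interval of $Z_j$ containing a bad index but not $\min J_j$. With $l=\min J-1$, we have $\varrho_l<\delta/2$, so

$$\delta/2\le C\bigl(\tau_l+\tau(J)\bigr).$$

Thus $\tau(J)\ge\delta/(4C)$ for large $j$. Since $\tau(Z_j)$ is bounded, there are only boundedly many such intervals. This proves the claim.

By Step 5, the covering intervals contribute at most $o(1)$ to the sum in (3.11). The other indices contribute at most $\varepsilon$. So (3.11) holds for all windows. Finally, (3.3) with $z_n=\tilde x$ and Lemma 2.3 give $x_n\to\tilde x$. □

We next consider steps for which convergence to a point may fail. We use two conditions.

**(D)** $\beta(J_j)\to0$ for every sequence of windows.

**(P)** There is $\kappa:\mathbb T\to\mathbb C$, vanishing outside a countable set, such that for every $\lambda\in\mathbb T$ and every sequence of windows,

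$$\sum_{k\in J_j}\alpha_k\bigl(\lambda^{k+1}-\kappa(\lambda)\bigr)\to0.$$

Condition (D) holds if $\sum\beta_n<\infty$ or $\beta_n=o(\alpha_n)$.

Under (P), every scalar or vector almost periodic sequence $\varphi$ has a unique mean $\Lambda\varphi$ satisfying

$$\sum_{k\in J_j}\alpha_k\bigl(\varphi(k+1)-\Lambda\varphi\bigr)\to0\quad\text{for every sequence of windows.} \tag{3.12}$$

For trigonometric polynomials, this follows directly from (P). Taking $\alpha(J_j)\ge\frac12$ shows that $\Lambda\varphi$ is a limit of averages of values of $\varphi$. Hence $\|\Lambda\varphi\|\le\sup_h\|\varphi(h)\|$, and (3.12) passes to uniform limits. The mean $\Lambda$ is linear and positive, but need not be translation invariant. We write $\Lambda_h$ to display its variable.

**Theorem 3.7** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be as in Section 2, and assume* (D). *The following are equivalent.*

(a) *For every Hilbert space, every family as in Section 2 and all admissible data, there is $q\in\mathcal K$ such that the sequence (1.3) satisfies $\|x_n-q(n)\|\to0$.*

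(b) *Condition* (P) *holds.*

*In this case, $q$ is the unique element of $\mathcal K$ satisfying*

$$\Lambda_h\bigl\langle\mu Fq(h)-\gamma Vq(h-1),r(h)-q(h)\bigr\rangle\ge0,\quad\forall r\in\mathcal K. \tag{3.13}$$

*Moreover, $\{x_n\}$ is relatively compact, and its Cesàro means converge strongly to a point of $\Omega$.*

*Proof* In Steps 1-5 we assume (P) and translate so that $0\in\Omega$.

Step 1: We solve (3.13).

For $q,r\in\mathcal K$, the sequence $\|q(h)-r(h)\|$ is nonincreasing and almost periodic, hence constant. Since $0\in\mathcal K$, the inner product $\langle q(h),r(h)\rangle$ is constant too.

By Lemma 3.3, $\mathcal K$ is convex, uniformly closed and translation invariant. It follows that $K=\{q(0):q\in\mathcal K\}$ is closed and convex. The map $q(0)\mapsto q(1)$ extends to an orthogonal operator $W$ on $Y=\overline{\operatorname{span}}\,K$, with $WK=K$. The elements of $\mathcal K$ are the sequences $W^hy$ with $y\in K$, and $W^hy$ is almost periodic for every $y\in Y$.

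Let $P$ be the orthogonal projection onto $Y$. If $\psi:\mathbb Z\to H$ is almost periodic, then so is $W^{-h}P\psi(h)$, as one sees by approximating $\psi$ by trigonometric polynomials. We may therefore define

$$\bar Ay=\Lambda_h\,W^{-h}P\bigl(\mu FW^hy-\gamma VW^{h-1}y\bigr),\qquad y\in Y.$$

This operator is Lipschitzian and $(\mu\eta-\gamma L)$-strongly monotone. Its variational inequality on $K$ is exactly (3.13). Let $y^*$ be its unique solution, and put $q(h)=W^hy^*$.

For the next three steps, fix windows with $\inf_j\alpha(J_j)>0$, and write

$$\mathbb E_j\varphi=\frac1{\alpha(J_j)}\sum_{k\in J_j}\alpha_k\varphi(k+1).$$

Let $x(k)=x_k$ and $v(k)=W^{-k}Px_k$. Passing to a subsequence, assume that $\mathbb E_jv\rightharpoonup y\in Y$.

Step 2: Let $\varphi\ge0$ be almost periodic with $\Lambda\varphi>0$. We show that every weak cluster point of $\mathbb E_j(\varphi x)/\mathbb E_j\varphi$ belongs to $K$.

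Approximate $\varphi$ uniformly by a sequence of trigonometric polynomials. Since $\kappa$ has countable support, $\Lambda_h(\varphi(h)\zeta^h)=0$ for all but countably many $\zeta$. By (3.12) and dominated convergence,

$$\Bigl\|\sum_{k\in J_j'}\alpha_k\varphi(k+1)\zeta^{k+1}\Bigr\|_\nu\to0$$

for every finite atomless measure $\nu$ and every choice of subintervals $J_j'\subset J_j$.

The windows are short by (D). The assertion now follows from Lemma 3.5(d), with $\xi_k=x_k$ and $\pi_j(k+1)$ proportional to $\alpha_k\varphi(k+1)$ for $k\in J_j$.

Step 3: We show that, for every almost periodic $\psi:\mathbb Z\to H$,

$$\mathbb E_j\langle\psi,x\rangle\to\Lambda_h\langle\psi(h),W^hy\rangle. \tag{3.14}$$

For $z\in K$, Lemma 3.5(a) shows that $\langle z,v(k)\rangle=\langle W^kz,x_k\rangle$ has uniformly bounded variation on $J_j+1$. If $\varphi$ is real and almost periodic, summation by parts and (3.12) give

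$$\mathbb E_j\bigl((\varphi-\Lambda\varphi)\langle z,v\rangle\bigr)\to0.$$

Finite sums of sequences $\varphi z$ are uniformly dense among the almost periodic sequences in $Y$. Hence

$$\mathbb E_j\langle\chi,v\rangle\to\langle\Lambda\chi,y\rangle$$

for every such sequence $\chi$. Taking $\chi(h)=W^{-h}P\psi(h)$ proves (3.14) for $P\psi$.

For $(I-P)\psi$, approximation and linearity reduce the assertion to sequences $\varphi z$ with $z\perp Y$ and $\varphi\ge1$. For these, the right side of (3.14) is zero, and the left side tends to zero by Step 2.

Step 4: We show that $y\in K$.

Fix $\varepsilon>0$, and cover $\{W^hy\}$ by finitely many balls of radius $\varepsilon$ with centers $W^sy$. The corresponding almost periodic functions

$$\varphi_s(h)=\max\{0,2\varepsilon-\|W^hy-W^sy\|\}$$

have sum at least $\varepsilon$. Thus $\Lambda\varphi_s>0$ for some $s$.

By Steps 2 and 3, the point $\Lambda_h(\varphi_s(h)W^hy)/\Lambda\varphi_s$ belongs to $K$. It is within $2\varepsilon$ of $W^sy$. Since $WK=K$, we get $\operatorname{dist}(y,K)\le2\varepsilon$. Hence $y\in K$.

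Step 5: We prove (a).

Put $\psi(h)=\mu Fq(h)-\gamma Vq(h-1)$. Since $S_kq(k)=\beta_kq(k)+(1-\beta_k)q(k+1)$, the last term of (3.3), with $z_k=q(k)$, is

$$b_k=-2\alpha_k\langle\psi(k+1),x_{k+1}-q(k+1)\rangle+O(\beta_k).$$

Suppose that $\sum_{k\in J_j}b_k$ has a positive lower bound along some sequence of windows. By (D) and boundedness, after discarding finitely many terms we have $\inf_j\alpha(J_j)>0$. Along a subsequence, Steps 3 and 4 give

$$\mathbb E_j\langle\psi,x-q\rangle\to\langle\bar Ay^*,y-y^*\rangle\ge0.$$

Together with (D), this contradicts the positive lower bound. Lemma 2.3 now gives $\|x_n-q(n)\|\to0$.

The range of $q$ is relatively compact. Its Cesàro mean is a constant weak orbit, and so lies in $\Omega$. This proves the last assertions of the theorem.

Step 6: We show that (a) implies (P).

Take $H=\mathbb C$, $T_ix=\lambda x$, $F=I$, $V\equiv1$ and $\mu=\gamma=x_1=1$. Then $x_n=p_n(\lambda)$. By (a), the limit

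$$g(\lambda)=\lim_n\lambda^{-n}p_n(\lambda)$$

exists for every $\lambda\in\mathbb T$. Put $\zeta=\lambda$ in (3.9), multiply by $\lambda^{-k-1}$ and sum over a window. Using (D), we obtain

$$\sum_{k\in J_j}\alpha_k\bigl(\lambda^{-k-1}-g(\lambda)\bigr)\to0.$$

So the limit in (P) holds with $\kappa(\lambda)=g(\bar\lambda)$.

Suppose that the Borel set $\{g\ne0\}$ is uncountable. It then contains a Cantor set and carries an atomless probability measure $\nu$. Regard $L^2(\nu)$ as a real Hilbert space, let every $T_i$ be multiplication by $\zeta$, and use the same remaining data.

An almost periodic orbit $\zeta^hf$ has Fourier–Bohr coefficients $f\mathbf 1_{\{\lambda\}}=0$. Hence $\mathcal K=\{0\}$. But $\|x_n\|=\|p_n\|_\nu\to\|g\|_\nu>0$, contradicting (a). □

Our first corollary contains [7, Theorem 3.3]. It also removes the restriction on $\mu$ imposed there and enlarges the range of $\gamma$.

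**Corollary 3.8** *Under the assumptions of Section 2, suppose that* (C3) *holds, or $|\alpha_{n+1}-\alpha_n|=o(\alpha_n)$, or $\alpha_n=o(\beta_n)$. Then (1.3) converges strongly to $\tilde x$ for all admissible data.*

*Proof* In the third case, $\alpha(J_j)\to0$ for short windows. In the first two cases,

$$|1-\zeta|\Bigl|\sum_{k\in J_j}\alpha_k\zeta^k\Bigr|\le2\max_{k\in J_j}\alpha_k+\sum_{k\in J_j}|\alpha_{k+1}-\alpha_k|\to0.$$

Since $\sigma(\{1\})=0$ for $\sigma\in\Sigma$, dominated convergence gives Theorem 3.6(e). □

Call $\lambda\in\mathbb T\setminus\{1\}$ a *frequency* of the family if $\mathcal K$ contains a nonconstant *circular orbit*

$$q(h)=c+\operatorname{Re}(\lambda^h)v+\operatorname{Im}(\lambda^h)v'. \tag{3.15}$$

Call $\lambda$ *resonant* if $\sum_{k\in J_j}\alpha_k\lambda^k\not\to0$ for some sequence of short windows. Finally, consider the condition

**(N)** $|J|\max_{k\in J}\alpha_k$ is bounded over all finite intervals $J$ with $\alpha(J)\le1$.

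Condition (N) holds whenever $an^{-s}\le\alpha_n\le bn^{-s}$, with $a,b>0$ and $0<s\le1$. Indeed, $\alpha(J)\le1$ then forces $\max J\le e^{1/a}\min J$, so all steps in $J$ are comparable.

**Corollary 3.9** *Under the assumptions of Section 2, suppose that* (N) *holds or that $\dim H<\infty$. Then (1.3) converges strongly to $\tilde x$ for all admissible data if and only if no frequency of the family is resonant. In particular, in these two cases* (C3) *can be omitted for every family without a common circular orbit.*

*Proof* We first show that the frequencies are exactly the atoms of the measures in $\Sigma$.

The mean $c$ of an orbit (3.15) lies in $\Omega$. This orbit is a model with $X=\mathbb C$, $U$ multiplication by $\lambda$, $e=1$ and $Bz=(\operatorname{Re}z)v+(\operatorname{Im}z)v'$. For $\lambda=-1$, take $X=\mathbb R$ instead. Its spectral measure is $(\delta_\lambda+\delta_{\bar\lambda})/2$.

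Conversely, suppose that the measure of a model has an atom at $\lambda$. By Lemma 2.2(a) and dominated convergence,

$$f=\lim_{D\to\infty}\frac1D\sum_{d=0}^{D-1}\bigl(1+\operatorname{Re}\lambda^d\bigr)U^de$$

exists, is nonzero, and has spectral measure carried by $\{\lambda,\bar\lambda\}$. The weights are nonnegative and their sum tends to one, so $f\in\overline{\operatorname{co}}\{U^he\}$. Thus $m_f$ is a weak orbit of the form (3.15). It belongs to $\mathcal K$ by Lemma 3.3(c), and it is nonconstant by Lemma 3.4(a).

Necessity now follows from Theorem 3.6(e). For sufficiency, dominated convergence verifies (e) for the atomic part of each $\sigma\in\Sigma$. It remains to treat $\sigma_c$.

Assume (N). By Lemma 2.2(c), for every $\varepsilon>0$ there is $C_\varepsilon$ with

$$\sum_{|d|<D}|\langle U^de_c,e_c\rangle|\le\varepsilon D+C_\varepsilon\quad\text{for all }D.$$

Consequently,

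$$\Bigl\|\sum_{k\in J_j}\alpha_k\zeta^k\Bigr\|_{\sigma_c}^2\le\bigl(\varepsilon|J_j|+C_\varepsilon\bigr)\max_{k\in J_j}\alpha_k.$$

Letting $j\to\infty$ and then $\varepsilon\to0$ proves the required limit.

Assume instead that $\dim H<\infty$. By Lemmas 3.3(b) and 3.4(b), $\|BU^he_c\|$ is nondecreasing. Its Cesàro means tend to zero, by Lemma 2.2(c) applied to finitely many coordinates. Hence $BU^he_c=0$ for all $h$, so $e_c=0$. □

**Example 3.10** Let $\alpha_n=(2+(-1)^n)/(3n)$ and $\beta_n=2^{-n}$. None of the three alternatives in Corollary 3.8 holds. By Dirichlet's test, the only resonant point of $\mathbb T\setminus\{1\}$ is $-1$. Thus (1.3) converges to $\tilde x$ for all admissible data if and only if no two distinct points are interchanged by every $T_i$.

Conditions (D) and (P) also hold, with $\kappa(1)=1$, $\kappa(-1)=-\frac12$ and $\kappa=0$ elsewhere. The mean $\Lambda$ is invariant under translation by two. By uniqueness in (3.13), the limiting orbit satisfies $q(h+2)=q(h)$. Hence $\{x_{2n}\}$ and $\{x_{2n+1}\}$ converge strongly for every family. For $H=\mathbb R$, $T_i=-I$, $F=I$, $V\equiv1$ and $\mu=\gamma=1$, their limits are $-\frac12$ and $\frac12$.

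**Remark 3.11** More generally, let $\alpha_n=c_n/n$ with $c_n\in[0,1]$. Suppose that

$$\hat c(\lambda)=\lim_N\frac1N\sum_{n\le N}c_n\lambda^n$$

exists for every $\lambda\in\mathbb T$, and that $\hat c(1)>0$. Summation by parts gives

$$\sum_{k=a}^b\alpha_k\lambda^k=\bigl(\hat c(\lambda)+o(1)\bigr)\log(b/a)+o(1)\qquad(a\to\infty),$$

uniformly in $b\ge a$. Taking $\lambda=1$ shows that $b/a$ is bounded on windows. By Bessel's inequality, $\hat c$ has countable support. So (P) holds with $\kappa(\lambda)=\lambda\hat c(\lambda)/\hat c(1)$. By the Wiener–Wintner theorem [25], this covers almost every path of a stationary ergodic process $\{c_n\}$ in $[0,1]$ with positive mean.

**Example 3.12** In infinite dimensions, (N) cannot be deleted from Corollary 3.9. Let $\nu$ be the law of

$$\exp\Bigl(2\pi\mathrm i\sum_{l\ge1}d_l2^{-l^2}\Bigr),$$

where the $d_l$ are independent fair binary digits. This measure is atomless, and for $n_j=2^{j^2}$ we have $\zeta^{n_j}\to1$ uniformly on its support.

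Let every $T_i$ be multiplication by $\zeta$ on $L^2(\nu)$. As in Step 6 of Theorem 3.7, $\mathcal K=\{0\}$, so there are no frequencies. Put $\alpha_{n_j}=1/j$, let $\alpha_n=2^{-n}$ at all other indices, and let $\beta_n=2^{-n}$.

On windows with $\alpha(J)\ge\frac12$, the left side of (3.10) has lower limit at least $\frac12$. Hence the iterates $x_n=p_n$ in Theorem 3.6(b), with $u=1$, do not converge strongly to $\tilde x=0$.

## 4 Application in the split common fixed point problem

Let $H_1,H_2$ be real Hilbert spaces and $M:H_1\to H_2$ a nonzero bounded linear operator. Given nonexpansive operators $Q_i$ on $H_1$ and $N_i$ on $H_2$, the problem considered in [7, Section 4] asks for a point of

$$\mathcal S=\{x\in H_1:Q_ix=x\text{ and }N_iMx=Mx\text{ for all }i\}.$$

Let $\mathcal K'$ be the set of almost periodic sequences $q$ in $H_1$ such that

$$Q_iq(h)=q(h+1),\qquad N_iMq(h)=Mq(h)\quad\text{for all }i,h.$$

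**Theorem 4.1** *Suppose that $\mathcal S\ne\emptyset$ and $0<t<\|M\|^{-2}$. Let $\alpha_n\in[0,1]$ satisfy* (C1) *and* (C2)*, and let $\{\beta_n\}\subset(0,1]$ be strictly decreasing with $\beta_0=1$. For admissible data on $H_1$, define*

$$\begin{cases}y_n=\beta_nx_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)Q_i\bigl(I-tM^*(I-N_i)M\bigr)x_n,\\ x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)y_n.\end{cases}$$

(a) *Assume* (N) *or $\dim H_1<\infty$. Then $\{x_n\}$ converges strongly to the solution of (1.4) on $\mathcal S$, for all admissible data, if and only if $\mathcal K'$ contains no nonconstant orbit (3.15) with resonant frequency. In particular, this holds if the $Q_i$ have no common circular orbit.*

(b) *Assume* (D) *and* (P)*. Then $\|x_n-q(n)\|\to0$, where $q$ is the unique solution of (3.13) on $\mathcal K'$. The Cesàro means of $\{x_n\}$ converge strongly to a point of $\mathcal S$.*

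*Proof* Put $T_i=Q_i(I-tM^*(I-N_i)M)$. For $x,y\in H_1$, let $d=(I-N_i)Mx-(I-N_i)My$. Nonexpansiveness of $N_i$ gives $2\langle d,Mx-My\rangle\ge\|d\|^2$. Therefore

$$\|T_ix-T_iy\|^2\le\|x-y\|^2-t\bigl(1-t\|M\|^2\bigr)\|d\|^2.$$

Thus each $T_i$ is nonexpansive, and it fixes every point of $\mathcal S$.

If $c\in\mathcal S$ and $\|T_ix-c\|=\|x-c\|$, the same inequality gives $N_iMx=Mx$, and hence $T_ix=Q_ix$. This applies to every common fixed point of the $T_i$. It also applies to every point of an orbit in $\mathcal K$, since such an orbit keeps a constant distance from $c$.

It follows that $\Omega=\mathcal S$ and $\mathcal K=\mathcal K'$. Corollary 3.9 gives (a), and Theorem 3.7 gives (b). □
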